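# STRONG CONVERGENCE OF RELAXED INERTIAL THREE-OPERATOR SPLITTING FOR WEAKLY CONVEX FUNCTIONS WITH A CONVEX SUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo and Wang established the strong convergence of a relaxed inertial three-operator splitting algorithm with a viscosity term for three convex functions, one of which is smooth. This paper treats the same algorithm for three weakly convex functions on a real Hilbert space, of which only the sum is convex. We assume a qualification condition on the two proximal terms, slowly varying parameters, and the usual bound linking relaxation and inertia. Let $\gamma_n$ be the step size and $\sigma_n$ the ratio of the viscosity parameter to the relaxation parameter. If the explicit term has a Lipschitz gradient, the iterates converge in norm to a specified minimizer when $\sigma_n\ll\gamma_n\ll\sigma_n^{1/2}$. If its subgradients are only Lipschitz up to an additive constant, they do so when $\sigma_n\ll\gamma_n\ll\sigma_n^{2/3}$. Examples show that these exponents are optimal, that step sizes bounded away from zero can fail, and that the qualification condition cannot be omitted.

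**Keywords.** Strong convergence; Three-operator splitting; Viscosity method; Weakly convex function.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space. We study the problem

$$\min_{x\in H}\ \Phi(x):=f(x)+g_1(x)+g_2(x),\tag{1.1}$$

and its analogue with more terms. The function $f$ is accessed through gradients or subgradients, and $g_1,g_2$ through proximal operators. For convex functions with $\nabla f$ being $L$-Lipschitz, Davis and Yin [1] solved (1.1) by iterating

$$T_\gamma=I-\operatorname{prox}_{\gamma g_2}+\operatorname{prox}_{\gamma g_1}\circ(2\operatorname{prox}_{\gamma g_2}-I-\gamma\nabla f\circ\operatorname{prox}_{\gamma g_2}).$$

Cui et al. [2] added inertia, and Boţ et al. [3] made related splitting methods strongly convergent by Tikhonov terms. Guo and Wang [4] combined inertia, relaxation and a contraction $h$. Apart from error terms, their algorithm reads

$$\begin{aligned}\theta_n&=z_n+\xi_n(z_n-z_{n-1}),\\ z_{n+1}&=\lambda_nh(\theta_n)+(1-\lambda_n)\theta_n+\alpha_n(T_{\gamma_n}\theta_n-\theta_n).\end{aligned}\tag{1.2}$$

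Their main result [4, Theorem 3.1] gives strong convergence for three convex functions, with summable inertial terms and $\sum|\gamma_n-\gamma|<\infty$ for some $\gamma\in(0,2/L)$. In the convex theory without viscosity, step sizes below $4/L$ are admissible [5, 6], variable step sizes can be handled by an additional relocation step [7], and inertia need not be summable [8, 9].

If a term is nonconvex, splitting methods are known to reach a global solution when its lack of convexity is compensated quantitatively. The compensation may come from strong convexity of another term [6, 10], from a quadratic penalty on the coupling [11], or from semimonotonicity conditions [12]. Without it, the results known to us concern stationarity. Bian and Zhang [13] assume that one proximal term is smooth, and Yurtsever et al. [14] treat a smooth nonconvex $f$ with small steps. Closest to our setting, Atenas and Solodov [15] show for locally Lipschitz regular functions that bounded iterates with vanishing steps accumulate at stationary points. Subgradient steps for a convex $f$ are analyzed in [16].

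We prove that (1.2) remains strongly convergent when $f,g_1,g_2$ are weakly convex and only $\Phi$ is convex. No relation among their convexity moduli is required, and boundedness of the iterates is proved rather than assumed. We need a qualification condition, which holds for instance if $g_1$ or $g_2$ is Lipschitz. We also need slowly varying parameters, a bound on $\alpha_n$, and errors of size $o(\lambda_n)$. Put $\sigma_n=\lambda_n/\alpha_n$, and write $a_n\ll b_n$ if $a_n/b_n\to0$. The admissible step sizes (Theorem 3.1) are

$$\sigma_n\ll\gamma_n\ll\sigma_n^{1/2}\quad\text{for Lipschitz }\nabla f,\qquad\quad \sigma_n\ll\gamma_n\ll\sigma_n^{2/3}\quad\text{for nonsmooth }f\text{ satisfying (2.2)}.$$

All three exponents are optimal, already without inertia and errors (Corollary 5.1). The step sizes of [4] cannot be kept in this larger class. They can be kept for three convex functions, and Theorem 3.2 covers that case. It contains the theorem of [4], once the fixed point used there is assumed to exist, and its proof combines known tools.

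The proof of Theorem 3.1 compares the iterates with running averages of the two proximal outputs. The difference of these averages almost telescopes, so it is small enough for the convexity of $\Phi$ to be used. Comparison with a nearby point is a familiar device for weakly convex functions [17]. Running averages appear as part of an algorithm in [18] and as comparison points in [19]. Letting the step size vanish faster than a regularization parameter goes back to iterative regularization [20].

Section 2 collects the assumptions and lemmas. Section 3 contains the two convergence theorems, and Section 4 treats sums of more functions. Section 5 gives the examples that establish sharpness.

## 2. PRELIMINARIES

We write $\Gamma_0(H)$ for the proper lower semicontinuous convex functions and $P_F$ for the projection onto a closed convex set $F$. Standard facts of convex analysis are taken from [21]. The letters $c,C$ denote positive constants that may change from line to line.

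**Definition 2.1.** A function $g$ is *$\kappa$-weakly convex* if $\tilde g=g+\frac\kappa2\|\cdot\|^2\in\Gamma_0(H)$. Its subdifferential is $\partial g(x)=\partial\tilde g(x)-\kappa x$.

For $a\in\partial g(x)$, we have

$$g(x')\ge g(x)+\langle a,x'-x\rangle-\tfrac\kappa2\|x'-x\|^2,\quad\forall x'\in H.\tag{2.1}$$

We use $\operatorname{prox}_{\gamma g}$ only when $g+\|\cdot\|^2/(2\gamma)$ is strongly convex. Then $x=\operatorname{prox}_{\gamma g}z$ if and only if $z-x\in\gamma\partial g(x)$. This operator is nonexpansive if $g$ is convex, and 2-Lipschitz if $\gamma\kappa\le1/2$.

Throughout, $f,g_1,g_2$ are $\kappa$-weakly convex, the solution set $S$ of (1.1) is nonempty, and the minimum is finite. We normalize $\min\Phi=0$. The function $f$ is finite, and there are $L>0$ and $L_0\ge0$ such that

$$\|f'-f''\|\le L\|x-y\|+L_0,\quad\forall f'\in\partial f(y),\ f''\in\partial f(x).\tag{2.2}$$

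Every function with an $L$-Lipschitz gradient is weakly convex and satisfies (2.2) with $L_0=0$. Adding a Lipschitz weakly convex function preserves (2.2) for some $L_0$.

The qualification condition is either of the following.

**(Q1)** For $i=1$ or $i=2$, $g_i$ is finite and $|g_i(x)-g_i(y)|\le C(1+\|x\|+\|y\|)\|x-y\|$ for all $x,y$.

**(Q2)** One of $\operatorname{dom}g_1$, $\operatorname{dom}g_2$ is bounded, and $0\in\operatorname{int}(\operatorname{dom}g_2-\operatorname{dom}g_1)$.

Set $G(x,y)=f(x)+g_1(x)+g_2(y)$. Since $\tilde G:=G+\kappa\|\cdot\|^2\in\Gamma_0(H\times H)$, we have, for $\mathbf u,\mathbf u'\in\operatorname{dom}G$ and $s\in[0,1]$,

$$\begin{gathered}G(\mathbf u)\ge-C(1+\|\mathbf u\|^2),\\ G((1-s)\mathbf u+s\mathbf u')\le(1-s)G(\mathbf u)+sG(\mathbf u')+\kappa s\|\mathbf u-\mathbf u'\|^2.\end{gathered}\tag{2.3}$$

The first lemma is a weakly convex form of a standard inequality; compare [22, Lemma 4].

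**Lemma 2.2.** *Let $y=\operatorname{prox}_{\gamma g_2}\theta$, $f'\in\partial f(y)$, $x=\operatorname{prox}_{\gamma g_1}(2y-\theta-\gamma f')$ and $d=y-x$. Put $\ell=L+2\kappa$. For all $(x',y')\in\operatorname{dom}G$,*

$$\begin{aligned}\langle d,\theta-x'\rangle\ge{}&\|d\|^2+\langle\theta-y,y'-x'\rangle+\gamma[G(x,y)-G(x',y')]\\&-\ell\gamma\big(\|x-x'\|^2+\|y-y'\|^2+\|d\|^2\big)-L_0\gamma\|d\|.\end{aligned}$$

*Proof.* Apply (2.1) to $f$ at $y$ and at $x$, and use (2.2). This gives

$$\begin{aligned}f(x')&\ge f(y)+\langle f',x'-y\rangle-\kappa\|x'-x\|^2-\kappa\|d\|^2,\\ f(y)&\ge f(x)+\langle f',d\rangle-(L+\tfrac\kappa2)\|d\|^2-L_0\|d\|.\end{aligned}$$

There are $a\in\partial g_1(x)$ and $b\in\partial g_2(y)$ with

$$\gamma b=\theta-y,\qquad\gamma(a+f')=d-(\theta-y).\tag{2.4}$$

Add (2.1) for $a$ and $b$ to the two inequalities above and multiply by $\gamma$. The claim follows from

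$$\gamma\langle a+f',x'-x\rangle+\gamma\langle b,y'-y\rangle=\|d\|^2-\langle d,\theta-x'\rangle+\langle\theta-y,y'-x'\rangle.\qquad\square$$

The next lemma uses Robinson's regularity argument [23].

**Lemma 2.3.** (i) *Under (Q2), there are $r,M>0$ such that every $e$ with $\|e\|\le r$ equals $y_e-x_e$, where $\|x_e\|$, $\|y_e\|$ and $G(x_e,y_e)$ are at most $M$.*

(ii) *Under (Q1) or (Q2), there is $C$ such that every $(x,y)\in\operatorname{dom}G$ admits a point $p$ with*

$$\|p-x\|\le C\|x-y\|,\qquad\Phi(p)\le G(x,y)+C(1+\|x\|+\|y\|)\|x-y\|.$$

*Proof.* (i) The sets $D_k=\{y-x:\max\{\|x\|,\|y\|,\tilde G(x,y)\}\le k\}$ are increasing, convex and weakly compact. Their union contains a ball about $0$. By Baire's theorem, some $D_k$ has an interior point $e_0$. After enlarging $k$, we also have $-se_0\in D_k$ for some $s>0$. Hence $0\in\operatorname{int}D_k$.

(ii) By (2.1) and (2.2), $f$ satisfies the estimate in (Q1). So under (Q1) we take $p=y$ if $i=1$, and $p=x$ if $i=2$.

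Under (Q2), we may assume $\delta:=\|x-y\|>0$. Put $e=r(x-y)/\delta$, $s=\delta/(r+\delta)$ and

$$p=(1-s)x+sx_e=(1-s)y+sy_e.$$

One domain is bounded, so $\|x\|,\|y\|\le C+\delta$. Thus $\|p-x\|\le Cs(1+\delta)$, and (2.3) gives $\Phi(p)\le G(x,y)+Cs(1+\delta)^2$. It remains to note that $s(1+\delta)\le C\delta$ and $\delta\le\|x\|+\|y\|$. □

**Lemma 2.4.** *Let $F$ be nonempty, closed and convex, and let $z^*=P_F(z^*+q)$. Let $\psi_n:H\to[0,\infty]$. Suppose that $\bar u\in F$ whenever $n_k\to\infty$, $u_k\rightharpoonup\bar u$ and $\sup_k\psi_{n_k}(u_k)<\infty$. Then, for every $c>0$,*

$$\limsup_{n\to\infty}\ \sup_{u\in H}\big\{\langle q,u-z^*\rangle-c\|u-z^*\|^2-\psi_n(u)\big\}\le0.$$

*Proof.* Otherwise, the expression in braces is at least some $\delta>0$ at points $u_k$ and indices $n_k\to\infty$. Then $\{u_k\}$ and $\{\psi_{n_k}(u_k)\}$ are bounded. A weak cluster point $\bar u$ lies in $F$ and satisfies $\langle q,\bar u-z^*\rangle\ge\delta$. This contradicts $z^*=P_F(z^*+q)$. □

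For $\xi\in[0,1)$, put

$$\chi_\xi=\frac{1-\xi+2\xi^2}{(1-\xi)^2}.$$

This is the constant that links inertia and relaxation in [8, 9].

**Lemma 2.5.** *Let $\chi'>\chi_\xi$. There are $K,c>0$ with the following property. For any sequence $\{z_n\}$, set*

$$\Delta_n=z_n-z_{n-1},\quad r_n=\Delta_{n+1}-\xi\Delta_n,\quad w_n=z_n+\tfrac{\xi}{1-\xi}\Delta_n,$$
$$V_n(v)=(1-\xi)\|w_n-v\|^2+K\|\Delta_n\|^2.$$

*Then $(1-\xi)(w_{n+1}-w_n)=r_n$ and, for all $v\in H$,*

$$V_{n+1}(v)\le V_n(v)+2\langle r_n,z_n+\xi\Delta_n-v\rangle+\chi'\|r_n\|^2-c\|\Delta_n\|^2.$$

*Proof.* The identity is immediate. Put $A=\xi^2/(1-\xi)$, so that $w_n=z_n+\xi\Delta_n+A\Delta_n$. Expanding the squares gives

$$\begin{aligned}V_{n+1}(v)-V_n(v)={}&2\langle r_n,z_n+\xi\Delta_n-v\rangle+2(A+K\xi)\langle r_n,\Delta_n\rangle\\&+\big(\tfrac1{1-\xi}+K\big)\|r_n\|^2-K(1-\xi^2)\|\Delta_n\|^2.\end{aligned}$$

Use $2\langle r_n,\Delta_n\rangle\le\|r_n\|^2/(1-\xi)+(1-\xi)\|\Delta_n\|^2$. The coefficients of $\|r_n\|^2$ and $\|\Delta_n\|^2$ become $(1+A+K)/(1-\xi)$ and $-(1-\xi)(K-A)$. Since $(1+2A)/(1-\xi)=\chi_\xi$, any $K$ slightly larger than $A$ works. □

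Given $\{\lambda_n\}$, call a nonnegative sequence *negligible* if it is bounded by the sum of a nonnegative $o(\lambda_n)$ sequence and a nonnegative summable sequence.

**Lemma 2.6.** *Let $\lambda_n>0$, $\lambda_n\to0$, $\sum\lambda_n=\infty$ and $c>0$.*

(i) *If real numbers satisfy $a_{n+1}\le(1-c\lambda_n)a_n+b\lambda_n$ for large $n$, then $\limsup a_n\le b/c$.*

(ii) *If $a_n\ge0$ and $a_{n+1}\le(1-c\lambda_n)a_n+\omega_n(1+a_n)$ for large $n$, with $\{\omega_n\}$ negligible, then $a_n\to0$.*

*Proof.* For (i), iterate the inequality for $a_n-b/c$. For (ii), we eventually have $\omega_n\le c\lambda_n/2+\omega_n'$ with $\sum\omega_n'<\infty$. Then $\max\{a_{n+1},1\}\le(1+2\omega_n')\max\{a_n,1\}$, so $\{a_n\}$ is bounded. Hence $a_{n+1}\le(1-c\lambda_n)a_n+C\omega_n$. By Xu's lemma [24], such a recursion with an $o(\lambda_n)$ plus summable remainder forces $a_n\to0$. □

**Lemma 2.7** ([1, Lemma 2.2], [5, Section 3], [6]). *Let $f,g_1,g_2$ be convex, $\nabla f$ be $L$-Lipschitz, and $0<\gamma<4/L$. Then*

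$$\operatorname{Fix}T_\gamma=\{p+\gamma u:\ u\in\partial g_2(p),\ -u-\nabla f(p)\in\partial g_1(p)\},$$

*and every such $p$ belongs to $S$. Moreover, for all $\theta,\theta'\in H$,*

$$\langle(I-T_\gamma)\theta-(I-T_\gamma)\theta',\theta-\theta'\rangle\ge\big(1-\tfrac{\gamma L}4\big)\|(I-T_\gamma)\theta-(I-T_\gamma)\theta'\|^2.$$

## 3. THE ALGORITHM AND ITS CONVERGENCE ANALYSIS

Subsection 3.1 deals with a convex sum of weakly convex functions, and Subsection 3.2 with three convex functions. Both concern the following iteration. Choose $z_{-1},z_0\in H$ and compute

$$\begin{aligned}\theta_n&=z_n+\xi_n(z_n-z_{n-1})+e_n,\\ y_n&=\operatorname{prox}_{\gamma_ng_2}\theta_n,\qquad f_n'\in\partial f(y_n),\\ x_n&=\operatorname{prox}_{\gamma_ng_1}\big(2y_n-\theta_n-\gamma_n(f_n'+\delta_n)\big),\\ z_{n+1}&=\lambda_nh(\theta_n)+(1-\lambda_n)\theta_n+\alpha_n(x_n-y_n).\end{aligned}\tag{3.1}$$

Here $h$ is a $\rho$-contraction with $\rho\in[0,1)$, and $e_n,\delta_n$ are errors. The scaled gradient of [4] corresponds to $\delta_n=D(y_n)\nabla f(y_n)-\nabla f(y_n)$. We always assume that

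$$\lambda_n\in(0,1),\quad\alpha_n\in(0,2),\quad\sum\lambda_n=\infty,\quad\sigma_n:=\lambda_n/\alpha_n\to0.$$

Fix $\xi\in[0,1)$ and put

$$\varepsilon_n=|\xi_n-\xi|\,\|z_n-z_{n-1}\|+\|e_n\|+\alpha_n\gamma_n\|\delta_n\|,\qquad\tau_n=\alpha_n\gamma_n,\qquad\beta_n=\sigma_n/\gamma_n.$$

Thus $\lambda_n=\tau_n\beta_n$. The exact iteration with constant inertia $\xi$ has $\varepsilon_n=0$.

### 3.1. Weakly convex functions with a convex sum.

**Theorem 3.1.** *Let $\Phi$ be convex, and let (Q1) or (Q2) hold. Assume that:*

(i) *$\sigma_n/\gamma_n\to0$ and $\gamma_n^2/\sigma_n\to0$; if $L_0>0$, also $\gamma_n^3/\sigma_n^2\to0$;*

(ii) *$|\ln(\gamma_{n+1}/\gamma_n)|+|\ln(\sigma_{n+1}/\sigma_n)|=O(\min\{\lambda_n,\lambda_{n+1}\})$;*

(iii) *$\varepsilon_n=o(\lambda_n)$;*

(iv) *$\limsup\alpha_n<2/\chi_\xi$.*

*Then $\{z_n\}$, $\{y_n\}$ and $\{x_n\}$ converge strongly to the unique point $z^*\in S$ with $z^*=P_Sh(z^*)$.*

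*Proof.* The set $S$ is closed and convex, so $z^*$ exists by the contraction principle. Put $q=h(z^*)-z^*$. Condition (i) says that

$$\beta_n\to0,\qquad\gamma_n/\beta_n\to0,\qquad L_0\gamma_n/\beta_n^2\to0.$$

The proof has five steps. All estimates are asserted for sufficiently large $n$.

**Step 1. Basic estimates.** By (iv), choose $\chi>\chi'>\chi_\xi$ and $\iota>0$ such that $\chi\alpha_n\le2-4\iota$. Use the notation of Lemma 2.5, and set

$$\hat x_n=\operatorname{prox}_{\gamma_ng_1}(2y_n-\theta_n-\gamma_nf_n'),\quad d_n=y_n-\hat x_n,\quad m_n=r_n+\alpha_nd_n,\quad R_n=\sqrt{1+V_n(z^*)}.$$

We have $\|\theta_n-z_n-\xi\Delta_n\|\le\varepsilon_n$ and $\|x_n-\hat x_n\|\le2\gamma_n\|\delta_n\|$. Hence

$$\|\theta_n-w_n\|\le C\|\Delta_n\|+\varepsilon_n,\qquad\|m_n-\lambda_n(h(\theta_n)-\theta_n)\|\le2\varepsilon_n.\tag{3.2}$$

It follows that $\|\theta_n\|+\|w_n\|\le CR_n$ and

$$\|m_n\|\le C\lambda_nR_n+2\varepsilon_n,\qquad V_n(z^*)\le C\big(\|\theta_n-z^*\|^2+\|\Delta_n\|^2+\varepsilon_n^2\big),\tag{3.3}$$

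$$\langle m_n,\theta_n-z^*\rangle\le\lambda_n\big[\langle q,\theta_n-z^*\rangle-(1-\rho)\|\theta_n-z^*\|^2\big]+C\varepsilon_nR_n.\tag{3.4}$$

Young's inequality gives $2\varepsilon_n\|r_n\|+\chi'\|r_n\|^2\le\chi\alpha_n^2\|d_n\|^2+C(\|m_n\|^2+\varepsilon_n^2)$. Lemma 2.5 therefore yields, for every $v\in H$,

$$\begin{aligned}V_{n+1}(v)\le{}&V_n(v)+2\langle m_n-\alpha_nd_n,\theta_n-v\rangle+\chi\alpha_n^2\|d_n\|^2\\&-c\|\Delta_n\|^2+C(\|m_n\|^2+\varepsilon_n^2).\end{aligned}\tag{3.5}$$

By (iii), we also have $\|m_n\|+\varepsilon_n\le C\lambda_nR_n$.

**Step 2. We show that**

$$\|\theta_n-y_n\|\le C(\|d_n\|+\gamma_nR_n).\tag{3.6}$$

Under (Q1), the subgradients of $g_i$ and $f$ at any point $x$ have norm at most $C(1+\|x\|)$. So (2.4) gives $\|\theta_n-y_n\|\le C\|d_n\|+C\gamma_n(1+\|y_n\|)$. Since $\|y_n\|\le\|\theta_n\|+\|\theta_n-y_n\|$ and $\gamma_n\to0$, (3.6) follows.

Under (Q2), we have $\|\hat x_n\|,\|y_n\|\le C+\|d_n\|$. Apply Lemma 2.2 with the pair $(x_e,y_e)$ of Lemma 2.3(i), where $\langle\theta_n-y_n,e\rangle=r\|\theta_n-y_n\|$. With (2.3), this gives

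$$\langle d_n,\theta_n-x_e\rangle\ge\|d_n\|^2+r\|\theta_n-y_n\|-C\gamma_n(1+\|d_n\|^2).\tag{3.7}$$

By Young's inequality,

$$\langle d_n,\theta_n-z^*\rangle\ge(1-\iota)\|d_n\|^2+r\|\theta_n-z^*\|-C.$$

Insert this and (3.4) into (3.5). The remainder is $o(\lambda_n)R_n^2$, and it is absorbed by means of (3.3). Since $\lambda_n\le\alpha_n$, we obtain

$$V_{n+1}(z^*)\le V_n(z^*)+\alpha_n\big(C-2r\|\theta_n-z^*\|\big)-c\|\Delta_n\|^2.$$

Thus $V_n(z^*)$ increases by at most $2C$ in one step. By (3.3), it does not increase when it exceeds a fixed threshold. So $\{\theta_n\}$ is bounded, and (3.7) implies (3.6).

**Step 3. Running averages.** Fix a small $\eta\in(0,1)$ and set

$$\mu=\eta^2,\qquad\nu_n=\eta\beta_n,\qquad\pi_n=\tau_n/\mu.$$

From now on, *the constants $c,C$ do not depend on $\eta$*, although the index from which an estimate holds may. Note that

$$\mu\beta_n^2=\nu_n^2,\qquad\tau_n\nu_n=\eta\lambda_n,\qquad\lambda_n/\nu_n=\tau_n/\eta.$$

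By (i), there is $n_0$ such that, for $n\ge n_0$,

$$\pi_n\le1,\qquad\nu_n\le\tfrac12,\qquad\gamma_n\le\mu\nu_n,\qquad L_0^2\gamma_n\le\nu_n^2.\tag{3.8}$$

Starting from $(\bar x_{n_0},\bar y_{n_0})=(z^*,z^*)$, define

$$(\bar x_{n+1},\bar y_{n+1})=(1-\pi_n)(\bar x_n,\bar y_n)+\pi_n(\hat x_n,y_n)\in\operatorname{dom}G.$$

Write $G_n=G(\hat x_n,y_n)$ and $\bar G_n=G(\bar x_n,\bar y_n)$, and put

$$k_n=\frac{\mu(\bar y_n-\bar x_n)}{(1-\xi)\gamma_{n-1}},\qquad\zeta_n=k_n+w_n-\bar x_n,\qquad X_n=\|w_n-\bar x_n\|^2+\|\zeta_n\|^2,$$

$$Y_n=\|d_n\|^2+\|\Delta_n\|^2+\gamma_n^2R_n^2,\qquad E_n=X_n+\mu^{-2}Y_n+\nu_n^2R_n^2.$$

From (3.2), (3.6) and $\lambda_n=o(\gamma_n)$, we get

$$\|w_n-\theta_n\|^2+\|w_n-y_n\|^2+\|w_n-\hat x_n\|^2+\|w_{n+1}-w_n\|^2\le CY_n.\tag{3.9}$$

Since $\|k_n\|^2\le2X_n$, we also have

$$\|\bar y_n-\bar x_n\|\le C\frac{\gamma_n}{\mu}\sqrt{X_n}\le C\nu_n\sqrt{X_n}.\tag{3.10}$$

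The definitions give

$$k_{n+1}=(1-\pi_n)\frac{\gamma_{n-1}}{\gamma_n}k_n+\frac{\alpha_nd_n}{1-\xi},\qquad w_{n+1}=w_n+\frac{m_n-\alpha_nd_n}{1-\xi}.$$

The terms containing $d_n$ cancel in $\zeta_{n+1}$, which leaves

$$\zeta_{n+1}=(1-\pi_n)\zeta_n+\pi_n(w_n-\hat x_n)+\frac{m_n}{1-\xi}+(1-\pi_n)\Big(\frac{\gamma_{n-1}}{\gamma_n}-1\Big)k_n.$$

By (ii), the last two terms have norm at most $C\lambda_n(R_n+\sqrt{X_n})$. As $\lambda_n=\pi_n\mu\beta_n$, the convexity of $\|\cdot\|^2$ and (3.9) yield

$$\|\zeta_{n+1}\|^2\le(1-\pi_n)\|\zeta_n\|^2+C\tau_nE_n.\tag{3.11}$$

Similarly,

$$\|w_{n+1}-\bar x_{n+1}\|^2\le(1-\pi_n)\|w_{n+1}-\bar x_n\|^2+\pi_n\|w_{n+1}-\hat x_n\|^2,$$

and $\|w_{n+1}-\bar x_n\|^2\ge\frac12\|w_n-\bar x_n\|^2-CY_n$. Therefore

$$V_{n+1}(\bar x_{n+1})\le V_{n+1}(\bar x_n)-\tfrac{1-\xi}2\pi_n\|w_n-\bar x_n\|^2+C\tau_nE_n.\tag{3.12}$$

By (2.3), (3.9) and (3.10),

$$2\mu\bar G_{n+1}\le2\mu\bar G_n+2\tau_n(G_n-\bar G_n)+C\tau_nE_n.\tag{3.13}$$

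Finally, Young's inequality gives

$$2|\langle m_n,\theta_n-\bar x_n\rangle|\le C\tau_n\beta_nR_n\sqrt{X_n+Y_n}\le\tfrac{1-\xi}8\pi_nX_n+C\tau_nE_n.\tag{3.14}$$

**Step 4. Use of the convexity of $\Phi$.** Apply Lemma 2.3(ii) to $(\bar x_n,\bar y_n)$. We have $1+\|\bar x_n\|+\|\bar y_n\|\le C(R_n+\sqrt{X_n})$. Together with (3.10), this gives a point $p_n$ and a constant $C_1$, independent of $\eta$, such that

$$\|p_n-\bar x_n\|\le C\frac{\gamma_n}\mu\sqrt{X_n},\qquad0\le\Phi(p_n)\le\Gamma_n:=\bar G_n+C_1(X_n+\nu_n^2R_n^2).\tag{3.15}$$

Set $p_n'=(1-\nu_n)p_n+\nu_nz^*$ and $v_n=(1-\nu_n)\bar x_n+\nu_nz^*$. Since $\Phi$ is convex and $\Phi(z^*)=0$,

$$\Phi(p_n')\le(1-\nu_n)\Gamma_n\le\bar G_n-\nu_n\Gamma_n+CE_n.$$

By (3.9) and (3.15),

$$\|\hat x_n-p_n'\|^2+\|y_n-p_n'\|^2\le CE_n,\qquad|\langle d_n,p_n'-v_n\rangle|\le C\gamma_nE_n.$$

Apply Lemma 2.2 with $x'=y'=p_n'$, and use $L_0\gamma_n\|d_n\|\le\iota\|d_n\|^2+C\gamma_n\nu_n^2$, which follows from (3.8). The result is

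$$\langle d_n,\theta_n-v_n\rangle\ge(1-\iota)\|d_n\|^2+\gamma_n(G_n-\bar G_n+\nu_n\Gamma_n)-C\gamma_nE_n.\tag{3.16}$$

Next we refine (3.4). Since $\Phi$ is weakly lower semicontinuous, Lemma 2.4 applies with $F=S$ and $\psi_n=\Phi/(2\beta_n)$. Also, $\|\theta_n-p_n\|^2\le C(X_n+\|\Delta_n\|^2+\varepsilon_n^2)$. Hence

$$\begin{aligned}&\langle q,\theta_n-z^*\rangle-\tfrac{1-\rho}2\|\theta_n-z^*\|^2\\&\quad\le\langle q,p_n-z^*\rangle-\tfrac{1-\rho}4\|p_n-z^*\|^2+\eta+\tfrac C\eta\|\theta_n-p_n\|^2\\&\quad\le\frac{\Gamma_n}{2\beta_n}+2\eta+\tfrac C\eta\big(X_n+\|\Delta_n\|^2\big).\end{aligned}$$

Combining this with (3.3) and (3.4), we obtain

$$2\langle m_n,\theta_n-z^*\rangle\le\tau_n\Gamma_n-c\lambda_nV_n(z^*)+\frac{C\lambda_n}\eta\big(X_n+\|\Delta_n\|^2\big)+C\eta\lambda_nR_n^2.\tag{3.17}$$

**Step 5. Conclusion.** Define

$$B_n=V_n(\bar x_n)+\|\zeta_n\|^2+2\mu\bar G_n,\qquad W_n=V_n(z^*)-V_n(\bar x_n),\qquad\mathcal L_n=W_n+\frac{B_n}{\nu_{n-1}}.$$

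Take (3.5) at $\bar x_n$ and at $z^*$, with weights $1-\nu_n$ and $\nu_n$. Add (3.11)–(3.13), and use (3.14) and (3.16). The terms $G_n-\bar G_n$ cancel, and $\lambda_n^2R_n^2\le\tau_nE_n$. Thus

$$\begin{aligned}B_{n+1}+\nu_nW_{n+1}\le{}&B_n+\nu_nW_n-2\iota\alpha_n\|d_n\|^2-c\|\Delta_n\|^2-\tfrac{1-\xi}8\pi_nX_n\\&-2\tau_n\nu_n\Gamma_n+2\nu_n\langle m_n,\theta_n-z^*\rangle+C\tau_nE_n.\end{aligned}$$

By (3.8),

$$\tau_nE_n\le\mu\pi_nX_n+\mu^{-2}\alpha_n\gamma_n\big(\|d_n\|^2+\|\Delta_n\|^2\big)+2\eta\lambda_n\nu_nR_n^2.$$

The first term on the right is absorbed when $\eta$ is small, and the second when $n$ is large. Divide by $\nu_n$ and insert (3.17), whose third term is also absorbed for large $n$. By (ii), $|\nu_n^{-1}-\nu_{n-1}^{-1}|\le C\lambda_n/\nu_n$. We arrive at

$$\begin{aligned}\mathcal L_{n+1}\le{}&\mathcal L_n+C\frac{\lambda_n}{\nu_n}|B_n|-\frac c{\nu_n}\big(\pi_nX_n+\|\Delta_n\|^2\big)-\tau_n\Gamma_n\\&-c\lambda_nV_n(z^*)+C\eta\lambda_nR_n^2.\end{aligned}\tag{3.18}$$

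From (3.15),

$$\frac{\lambda_n}{\nu_n}|B_n|\le\frac{C\tau_n}\eta\big(X_n+\|\Delta_n\|^2\big)+2\eta\tau_n\Gamma_n+C\eta\lambda_nR_n^2.$$

Any fixed multiple of the first two terms on the right is absorbed in (3.18), provided that $\eta$ is small and $n$ is large. Recall that $R_n^2=1+V_n(z^*)$. For all sufficiently small $\eta$, we conclude that

$$\mathcal L_{n+1}\le\mathcal L_n-c\lambda_n\Big(V_n(z^*)+\frac{|B_n|}{\nu_{n-1}}\Big)+C\eta\lambda_n\le(1-c\lambda_n)\mathcal L_n+C\eta\lambda_n.$$

Lemma 2.6(i) gives $\limsup\mathcal L_n\le C\eta$. On the other hand, (3.15) shows that, for small $\eta$,

$$\mathcal L_n\ge V_n(z^*)+\frac1{\nu_{n-1}}\Big[\tfrac{1-\xi}2X_n-2C_1\mu\big(X_n+\nu_n^2R_n^2\big)\Big]\ge V_n(z^*)-C\nu_nR_n^2.$$

Hence $\limsup V_n(z^*)\le C\eta$. Since $\eta$ is arbitrarily small, $V_n(z^*)\to0$. Therefore $z_n\to z^*$ and $\theta_n\to z^*$.

Finally, Lemma 2.2 with $x'=y'=z^*$, together with (2.3) and (3.6), gives

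$$\|d_n\|^2\le\|d_n\|\,\|\theta_n-z^*\|+C\gamma_n(1+\|d_n\|^2).$$

So $d_n\to0$, and (3.6) yields $y_n\to z^*$ and $\hat x_n\to z^*$. Since $\|x_n-\hat x_n\|\le2\varepsilon_n/\alpha_n\to0$, also $x_n\to z^*$. □

For example, take $\lambda_n=(n+n_0)^{-1}$ and $\gamma_n=(n+n_0)^{-3/4}$ with $n_0$ large enough for the proximal steps to be defined. With $\xi_n=\xi$, a constant $\alpha_n<2/\chi_\xi$ and no errors, these parameters satisfy (i)–(iv) for all $L$ and $L_0$.

### 3.2. Three convex functions.

When every term is convex, the step sizes need not vanish.

**Theorem 3.2.** *Let $f,g_1,g_2$ be convex and $\nabla f$ be $L$-Lipschitz. Assume that:*

(i) *$\gamma_n\to\gamma\in(0,4/L)$ and $F:=\operatorname{Fix}T_\gamma\ne\emptyset$;*

(ii) *$\{|\gamma_n-\gamma_{n-1}|\}$ and $\{\varepsilon_n\}$ are negligible;*

(iii) *$\limsup\alpha_n<(2-\gamma L/2)/\chi_\xi$.*

*Then $\{z_n\}$ converges strongly to the unique point $z^*=P_Fh(z^*)$, and $y_n\to\operatorname{prox}_{\gamma g_2}z^*\in S$.*

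*Proof.* By Lemma 2.7, $F$ is the zero set of a cocoercive operator, so it is closed and convex. Write $z^*=p+\gamma u$ as in that lemma, and put $v_n=p+\gamma_nu$. Then $v_n\to z^*$ and, for large $n$,

$$\langle d_n,\theta_n-v_n\rangle\ge(1-\gamma_nL/4)\|d_n\|^2.$$

Estimates (3.2)–(3.5) remain valid because $\varepsilon_n\to0$. Choose $\chi$ close to $\chi_\xi$, and let $\omega_n$ denote a negligible sequence that may change from line to line. By (iii),

$$\begin{aligned}V_{n+1}(v_n)\le{}&V_n(v_n)-c\|\Delta_n\|^2+\omega_n(1+V_n(v_n))\\&+2\lambda_n\big[\langle q,\theta_n-z^*\rangle-(1-\rho)\|\theta_n-z^*\|^2-\psi_n(\theta_n)\big],\end{aligned}$$

where $\psi_n(\theta)=c\|\theta-T_{\gamma_n}\theta\|^2/\sigma_n$.

We check the hypothesis of Lemma 2.4. Suppose that $u_k\rightharpoonup\bar u$ and $u_k-T_{\gamma_{n_k}}u_k\to0$. The operators $I-T_{\gamma_{n_k}}$ are eventually monotone, and $T_{\gamma_{n_k}}w\to T_\gamma w$ for each $w$. Hence $\langle w-T_\gamma w,w-\bar u\rangle\ge0$ for all $w$. Taking $w=\bar u+sv$ and letting $s\downarrow0$ shows that $\bar u\in F$.

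Lemma 2.4 and (3.3) now give

$$V_{n+1}(v_n)\le(1-c\lambda_n)V_n(v_n)+\omega_n(1+V_n(v_n)).$$

Put $a_n=V_n(v_{n-1})$. Since $|V_n(v_n)-a_n|\le C|\gamma_n-\gamma_{n-1}|(1+a_n)$, Lemma 2.6(ii) yields $a_n\to0$. So $z_n\to z^*$ and $\theta_n\to z^*$. Finally, $\|y_n-p\|\le\|\theta_n-v_n\|\to0$. □

With $\xi=0$, Theorem 3.2 contains [4, Theorems 3.1 and 3.2], provided that $\operatorname{Fix}T_\gamma\ne\emptyset$. This hypothesis is used in [4] through Lemma 2.8 of that paper, but it does not follow from $S\ne\emptyset$. For instance, take $f=0$, $g_1(x)=-\sqrt x$ on $[0,\infty)$, and $g_2$ the indicator function of $\{0\}$. Then $S=\{0\}$, while $\partial g_1(0)=\emptyset$.

## 4. THE ALGORITHM FOR MORE THAN THREE FUNCTIONS

Now let $\Phi=f+g_1+\dots+g_N$ with $N\ge2$, where $f$ may itself be a finite sum. For $j=1,\dots,N-1$, consider

$$\begin{aligned}\theta_{j,n}&=z_{j,n}+\xi(z_{j,n}-z_{j,n-1}),\\ y_n&=\operatorname{prox}_{\gamma_ng_N}\Big(\frac1{N-1}\sum_{i=1}^{N-1}\theta_{i,n}\Big),\qquad f_n'\in\partial f(y_n),\\ x_{j,n}&=\operatorname{prox}_{(N-1)\gamma_ng_j}(2y_n-\theta_{j,n}-\gamma_nf_n'),\\ z_{j,n+1}&=\lambda_nh(\theta_{j,n})+(1-\lambda_n)\theta_{j,n}+\alpha_n(x_{j,n}-y_n).\end{aligned}\tag{4.1}$$

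**Corollary 4.1.** *Let all terms be weakly convex, let $f$ be finite and satisfy (2.2), and let $\Phi$ be proper and convex with a nonempty set $S$ of minimizers. Assume that either*

(a) *each of $g_1,\dots,g_{N-1}$ is finite and satisfies the estimate in (Q1), or*

(b) *$\operatorname{dom}g_N$ is bounded and meets $\bigcap_{j<N}\operatorname{int}\operatorname{dom}g_j$.*

*Under conditions (i), (ii) and (iv) of Theorem 3.1, the sequences $\{z_{j,n}\}$, $\{x_{j,n}\}$ and $\{y_n\}$ converge strongly to the point $z^*=P_Sh(z^*)$.*

*Proof.* Give $H^{N-1}$ the inner product $\frac1{N-1}\sum_j\langle x_j,y_j\rangle$. Set

$$\mathbf f(\mathbf x)=\frac1{N-1}\sum_jf(x_j),\qquad\mathbf g_1(\mathbf x)=\sum_jg_j(x_j),\qquad\mathbf h(\mathbf x)=(h(x_j))_j.$$

Let $\mathbf g_2(x,\dots,x)=g_N(x)$, and let $\mathbf g_2=+\infty$ off the diagonal. The three functions are weakly convex, and $\mathbf f$ satisfies (2.2) with the same constants. Their sum equals $\Phi$ on the diagonal, which is isometric to $H$, and is $+\infty$ elsewhere. Condition (a) gives (Q1), and (b) gives (Q2). Since (4.1) is (3.1) for these data with $\varepsilon_n=0$, Theorem 3.1 applies. □

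## 5. EXAMPLES

The three examples below show that the step-size exponents in Theorem 3.1 cannot be improved and that some qualification condition is needed. In all of them, $\xi_n=0$, there are no errors, and $g_1$, $g_2$, $\Phi$ are convex.

**Example 1 (the lower bound).** Suppose that $\inf\sigma_n/\gamma_n>0$. Take $H=\mathbb R$, $f(x)=x^2/2$, $g_1=g_2=0$ and $h\equiv1$. Then

$$z_{n+1}-z_n=\lambda_n(1-z_n-z_n/\beta_n).$$

If $z_n$ tended to the minimizer $0$, the right side would eventually exceed $\lambda_n/2$. This contradicts $\sum\lambda_n=\infty$.

**Example 2 (nonvanishing steps and the qualification condition).** On $\mathbb R^2$, take $h\equiv0$,

$$f(s,t)=-\tfrac14s^2,\qquad g_1(s,t)=\tfrac12(s+kt)^2,$$

and let $g_2$ be the indicator function of $\{t=0\}$. Then (Q1) holds, and $\Phi$ is strongly convex with $\Phi(s,0)=s^2/4$. As $k\to\infty$, the matrix $\operatorname{prox}_{\gamma g_1}$ tends to $\operatorname{diag}(1,0)$. Hence

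$$T_\gamma-I\to\operatorname{diag}(\gamma/2,0),\tag{5.1}$$

uniformly for $\gamma$ in compact subsets of $(0,\infty)$.

(a) Suppose that $0<\underline\gamma\le\gamma_n\le\bar\gamma$. Fix $k$ so large that the error in (5.1), as an operator for the maximum norm, is at most $\underline\gamma/4$ on $[\underline\gamma,\bar\gamma]$. If $z_n=(s_n,t_n)$ satisfies $|t_n|\le s_n$, then

$$s_{n+1}\ge(1-\lambda_n+\alpha_n\underline\gamma/4)s_n\ge|t_{n+1}|.$$

Since $\lambda_n=o(\alpha_n)$ and $\sum\alpha_n=\infty$, we get $\|y_n\|=s_n\to\infty$ whenever $|t_0|<s_0$.

(b) Suppose instead that $\sigma_n/\gamma_n\to0$. Take the direct sum of these problems over $k=1,2,\dots$ in $\ell^2(\mathbb N;\mathbb R^2)$. The sum is still strongly convex, $\nabla f$ is Lipschitz, and $0$ is a fixed point of every $T_\gamma$. By (5.1), the bounded linear map $z_0\mapsto y_n$ has norm at least

$$\prod_{j<n}(1-\lambda_j+\tau_j/2),$$

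which tends to infinity. By the uniform boundedness principle, $\{y_n\}$ is unbounded for some $z_0$. So the qualification condition cannot be deleted from Theorem 3.1, nor replaced by the existence of a fixed point.

**Example 3 (the upper bounds).** Suppose that $\gamma_n\to0$, that $\limsup\alpha_n<2$, and that condition (ii) of Theorem 3.1 holds. We consider two cases:

$$\text{(a)}\ \ M:=\sup_n\sigma_n/\gamma_n^2<\infty,\qquad\qquad\text{(b)}\ \ M:=\sup_n\sigma_n^2/\gamma_n^3<\infty.$$

In both cases $\beta_n\to0$. For every sufficiently large $n_0$, we construct a nonconvergent run that starts at index $n_0$. Discarding finitely many parameters does not affect the asymptotic conditions on them.

Regard $H=\mathbb C\times\mathbb R$ as $\mathbb R^3$. Let $g_2$ be the indicator function of $\{t=0\}$, and put

$$f(s,t)=-\tfrac12|s|^2+Q_0|t|,\qquad g_1(s,t)=\max\big\{\tfrac12|s|^2,\ |s|+|t|-\tfrac12\big\},$$

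$$h(s,t)=(\mathrm is/2,\,-Q).$$

With $P=8M+1$, take $(Q_0,Q)=(0,P+1)$ in case (a) and $(Q_0,Q)=(4P+1,0)$ in case (b). Then $\Phi$ is the indicator function of $\{t=0\}$, and (Q1) and (2.2) hold. In case (a), $\nabla f$ is 1-Lipschitz.

We seek a run $z_n=(s_n,b_n)$ with $|s_n|=1+u_n$ and $0\le u_n\le2\beta_n$, for which the argument of $\operatorname{prox}_{\gamma_ng_1}$ has the form

$$\big((1+\gamma_n)s_n,\ t_n+\gamma_n\operatorname{sgn}t_n\big),\qquad|t_n|\ge8\beta_n^2.\tag{5.2}$$

At this argument, the proximal point of the second branch of $g_1$ is

$$x_n=\big(s_n+\gamma_nu_ns_n/|s_n|,\ t_n\big).$$

That branch is active at $x_n$, because $\frac12(1+\gamma_n)^2u_n^2\le8\beta_n^2\le|t_n|$ when $\gamma_n\le1$. So $x_n$ is also the proximal point of $g_1$, and (3.1) becomes

$$\begin{aligned}s_{n+1}&=\frac{s_n}{|s_n|}\Big[(1+u_n)\big(1-\lambda_n+\tfrac{\mathrm i}2\lambda_n\big)+\tau_nu_n\Big],\\ b_{n+1}&=(1-\lambda_n)b_n+\alpha_nt_n-\lambda_nQ.\end{aligned}\tag{5.3}$$

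*The first coordinate.* Taking moduli in (5.3) defines a continuous map

$$u_n\mapsto u_{n+1}=(1+\tau_n-\lambda_n)u_n-\lambda_n+O(\lambda_n^2).$$

For large $n$, it sends $0$ to a negative number. It sends $2\beta_n$ to $2\beta_n+\lambda_n+o(\lambda_n)$, which exceeds $2\beta_{n+1}$ by (ii). So the image of $[0,2\beta_n]$ contains $[0,2\beta_{n+1}]$. The values of $u_{n_0}$ whose orbit stays in these intervals up to a given index therefore form nested nonempty compact sets. Any point of their intersection gives $u_n\in[0,2\beta_n]$ for all $n\ge n_0$.

*The second coordinate in case (a).* Put $t_n=-b_n-\gamma_n$ and start with $t_{n_0}=Q\sigma_{n_0}$. By (5.3) and (ii),

$$t_{n+1}=(1-\alpha_n-\lambda_n)t_n+\lambda_nQ+o(\lambda_n),\qquad\sigma_n/\sigma_{n+1}=1+o(\alpha_n).$$

If $|t_n/\sigma_n-Q|\le1$, then $|t_{n+1}/\sigma_{n+1}-Q|\le|1-\alpha_n|+o(\alpha_n)\le1$. By induction, $t_n\ge P\sigma_n\ge8\beta_n^2$, so (5.2) holds.

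*The second coordinate in case (b).* Start with $b_{n_0}=0$, and suppose that $|b_n|\le3P\gamma_n$. Take $t_n=\pm P\gamma_n$ with $t_nb_n\le0$. Then $|t_n|\ge8\beta_n^2$. The second component of $f_n'$ may be any number in $[-Q_0,Q_0]$, so it can be chosen to make (5.2) hold. Moreover, by (ii),

$$|b_{n+1}|\le\max\{3-\alpha_n,2\}P\gamma_n\le3P\gamma_{n+1},$$

which completes the induction.

In both cases $|s_n|\to1$, while (5.3) shows that the argument of $s_n$ increases by $\lambda_n(\frac12+o(1))$ at each step. Since $\lambda_n\to0$ and $\sum\lambda_n=\infty$, every point of the unit circle is a cluster point of $\{s_n\}$. Hence neither $\{z_n\}$ nor $\{y_n\}$ converges.

Example 3 uses a particular starting point and, in case (b), particular subgradients. It does not cover schedules for which the relevant ratio in condition (i) has lower limit zero and positive upper limit. For power laws this cannot happen, and we obtain the exact ranges.

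**Corollary 5.1.** *Consider (3.1) without inertia or errors, with $\alpha_n=\alpha\in(0,2)$, $\lambda_n=(n+n_0)^{-a}$ and $\gamma_n=(n+n_0)^{-b}$, where $0<a\le1$ and $b>0$. Call $(a,b)$ admissible for a class of problems if, for every problem in the class, every contraction $h$ and all sufficiently large $n_0$, every run $\{z_n\}$ converges strongly to a minimizer.*

(i) *For the problems of Theorem 3.1 with Lipschitz $\nabla f$, the pair $(a,b)$ is admissible if and only if $a/2<b<a$.*

(ii) *For all problems of Theorem 3.1, the pair $(a,b)$ is admissible if and only if $2a/3<b<a$.*

*Proof.* Condition (ii) of Theorem 3.1 holds because $a\le1$, so that theorem gives sufficiency. Example 1 excludes $b\ge a$. Example 3(a) excludes $b\le a/2$ in (i), and Example 3(b) excludes $b\le2a/3$ in (ii). □
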